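# Sharp Exponents for the Inverse Stability of Quadratic Optimization Problems with Polyhedral Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the global minimization of $x^\mathsf{T}Cx+p^\mathsf{T}x$ over $F(q)$, where $F$ is a polyhedral multifunction. Klatte proved that the optimal set mapping is upper Lipschitz continuous on subsets of its domain on which the optimal value is upper semicontinuous. We ask how far this stability extends to the inverse mapping. If $F$ is graph-convex, the inverse is upper Lipschitz continuous for every symmetric $C$. In the same setting, for small $\varepsilon$ and on bounded parts of the graph of $F$, an $\varepsilon$-optimal point lies within $O(\varepsilon^{1/3})$ of a global minimizer of an $O(\varepsilon^{1/3})$-perturbed problem. The exponent $1/3$ is optimal for every indefinite $C$. Without graph-convexity both statements fail. For fixed bounded polyhedral feasible sets in $\mathbb{R}^n$, $n\ge3$, the worst-case order of Hölder calmness of the inverse is exactly $2^{2-n}$ for every indefinite $C$, and exactly $2^{-\min\{\dim\ker C,\,n-2\}}$ for every positive semidefinite $C\ne0$.

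**Keywords** Polyhedral multifunction · Non-convex quadratic program · Inverse optimal set mapping · Hölder calmness · Error bound · Brøndsted–Rockafellar theorem

## 1 Introduction

The subject of this paper is the parametric problem

$$P(p,q):\quad f(x,p):=x^\mathsf{T}Cx+p^\mathsf{T}x\to\min_x\quad\text{subject to}\quad x\in F(q).\tag{1.1}$$

Here $C\in\mathbb{R}^{n\times n}$ is symmetric, and $F:\mathbb{R}^m\rightrightarrows\mathbb{R}^n$ is *polyhedral*: its graph is a finite union of convex polyhedra. We call $F$ *graph-convex* if its graph is convex. Let $\varphi(p,q)$ be the infimum in (1.1) and $\Psi(p,q)$ the set of global minimizers. The *inverse optimal set mapping*

$$\Psi^{-1}(x)=\{(p,q)\mid x\in\Psi(p,q)\}\tag{1.2}$$

collects the parameters that make a given decision $x$ optimal.

Polyhedral multifunctions are upper Lipschitz continuous (Robinson 1981, Prop. 1). This covers $\Psi$ when $C$ is positive semidefinite and $F$ is graph-convex. For indefinite $C$ the mapping $\Psi$ need not be polyhedral, yet for graph-convex $F$ it remains upper Lipschitz continuous on its domain (Klatte 1985). In (Klatte 2025, Thm. 3.3) this is extended to every polyhedral $F$, on subsets of $\operatorname{dom}\Psi$ on which $\varphi$ is upper semicontinuous. Later work concerns the corresponding moduli (Camacho 2026) and upper Hölder estimates with applications to ball constraints (Wang and Hu 2026).

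These extensions estimate solutions in terms of parameters. Robinson's theorem also works in the opposite direction, because the inverse of a polyhedral multifunction is polyhedral. Convex problems have a second property of this kind. By the theorem of (Brøndsted and Rockafellar 1965), an $\varepsilon$-optimal point lies within $\sqrt\varepsilon$ of an exact minimizer of a problem whose linear term has been changed by at most $\sqrt\varepsilon$.

The usual non-convex tools do not give these two properties. The KKT mapping is polyhedral, but it does not distinguish global minimizers from other stationary points. The principle of (Ekeland 1974) uses a nonlinear perturbation. The square-root error bound of (Luo and Sturm 2000) has a constant that depends on the parameter. The general estimates for polynomial systems in (Li et al. 2018) have exponents that deteriorate with the dimension.

Our aim is to find out how much of the inverse theory survives in the model (1.1). We prove three results.

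1. If $F$ is graph-convex, then $\Psi^{-1}$ is upper Lipschitz continuous with a uniform constant, for every $C$ (Theorem 3.1).
2. If $F$ is graph-convex, then an estimate of Brøndsted–Rockafellar type holds for bounded $(q,x)$ and small $\varepsilon$, with both $p$ and $q$ perturbed. Its worst-case exponent is exactly $1/2$ for semidefinite $C$ and exactly $1/3$ for indefinite $C$, independently of the dimension (Theorem 3.2).
3. If $F$ is constant and bounded but possibly non-convex, then $\Psi^{-1}$ is in general only Hölder calm. We determine the worst-case order for each $C$ that is not negative semidefinite (Theorem 4.1). For $n\ge3$ it is $2^{2-n}$ for all indefinite matrices, and also for positive semidefinite matrices of rank one.

The instances behind the third result have a Lipschitz optimal value function, so they satisfy the hypotheses of (Klatte 2025, Thm. 3.3). That theorem therefore has no inverse counterpart with a dimension-free exponent, although its graph-convex case has a Lipschitz one.

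Section 2 fixes the terminology. Section 3 treats graph-convex $F$, and Section 4 treats non-convex feasible sets.

## 2 Terminology and preliminaries

All norms are Euclidean, and $\mathbb{B}$ is the closed unit ball. A *polyhedral set* is a finite union of convex polyhedra, and a *polytope* is a bounded convex polyhedron. We write $\operatorname{cone}S$ for the convex cone generated by $S$. The dual of a cone $Q$ is $Q^*=\{v\mid v^\mathsf{T}y\ge0\ \ \forall y\in Q\}$. A symmetric matrix is *semidefinite* if it is positive or negative semidefinite. A point $x\in F(q)$ is *$\varepsilon$-optimal* for $(p,q)$ if $f(x,p)\le\varphi(p,q)+\varepsilon$.

A multifunction $\Gamma$ is *upper Lipschitz continuous at $\bar x$ with constant $L$* if

$$\Gamma(x)\subset\Gamma(\bar x)+L\|x-\bar x\|\mathbb{B}\quad\text{for all }x\text{ near }\bar x.$$

It is *calm of order $\gamma>0$* at $(\bar x,\bar t)\in\operatorname{gph}\Gamma$ if, for some $L$,

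$$\operatorname{dist}(t,\Gamma(\bar x))\le L\|x-\bar x\|^\gamma\quad\text{for all }(x,t)\in\operatorname{gph}\Gamma\text{ near }(\bar x,\bar t).$$

Calmness of order $\gamma$ of $\Psi^{-1}$ is also known as metric subregularity of order $\gamma$ of $\Psi$.

Apart from elementary facts on convex polyhedra (Rockafellar 1970), the proofs use only the following result.

**Lemma 2.1.** (Hoffman 1952) *For every matrix $E$ there is $H\ge0$ such that*

$$\operatorname{dist}(z,\{y\mid Ey\le\beta\})\le H\|(Ez-\beta)_+\|$$

*for all $z$ and all $\beta$ for which the system $Ey\le\beta$ is solvable.*

We apply the lemma to systems that also contain equations. Membership in a subspace is written as an equation by means of the orthogonal projector onto its complement. The constant $H$ does not depend on the right-hand side.

## 3 Inverse stability in the graph-convex case

The following hypothesis is in force throughout this section.

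**Assumption (A1).** $\operatorname{gph}F=\{(q,x)\mid Ax+Bq\le b\}$, where $A\in\mathbb{R}^{r\times n}$. The inequalities are scaled so that the rows $A_i$ of $A$ have norm at most one.

The sets $F(q)$ may be unbounded. The letters $c$ and $K$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $A$, $B$ and $C$.

We first move the point under consideration to the origin. Put

$$s(q,x):=b-Ax-Bq,\qquad U(s):=\{u\mid Au\le s\},\qquad h_g(u):=g^\mathsf{T}u+u^\mathsf{T}Cu.$$

For $x\in F(q)$ and $g=p+2Cx$,

$$x\text{ is }\varepsilon\text{-optimal for }(p,q)\iff h_g\ge-\varepsilon\text{ on }U(s(q,x)).\tag{3.1}$$

With an index set $I\subset\{1,\dots,r\}$ we associate $G_I:=\{(q,x)\in\operatorname{gph}F\mid s_I(q,x)=0\}$ and

$$T:=\{u\mid A_Iu\le0\},\quad N:=\ker A_I,\quad Z:=\{w\in N\mid Cw\perp N\},\quad \ell:=-\sum_{i\in I}A_i^\mathsf{T}.$$

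There are finitely many $I$, so all constants can be chosen independently of $I$. For $u\in T$ we have $\ell^\mathsf{T}u=\sum_{i\in I}|A_iu|$, and hence $\operatorname{dist}(u,N)\le K\ell^\mathsf{T}u$. Moreover,

$$h_g(w+z)=g^\mathsf{T}w+(g+2Cw)^\mathsf{T}z+z^\mathsf{T}Cz\quad\text{for }w\in Z,\ z\in\mathbb{R}^n.\tag{3.2}$$

We shall restore global optimality by adding a small multiple of $\ell$ to the linear term. The first proposition locates the points at which this could fail.

**Proposition 3.1.** *Let $C$ be positive semidefinite on $N$, let $s\ge0$ with $s_I=0$, and let $g\perp N$. Suppose that, for some $\delta\ge0$,*

$$(g+2Cw)^\mathsf{T}e\ge-\delta\|e\|\quad\text{for all }w\in Z\cap U(s)\text{ and }e\in T.\tag{3.3}$$

*Then each $u\in U(s)$ satisfies, with $\tau:=\ell^\mathsf{T}u$, at least one of the following:*

*(a) $h_g(u)\ge-K\delta\tau$;*

*(b) $\tau>\delta$ and $\operatorname{dist}(u,Z\cap U(s))\le K\tau$.*

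*Proof.* Write $u=u_0+u_1+u_2$ with $u_0\in Z$, $u_1\in N\cap Z^\perp$ and $u_2\in N^\perp$. Since $U(s)\subset T$, we have $u_2\in T$ and $\|u_2\|\le K\tau$. Put $\rho:=\|u_1\|$.

The set $Z\cap U(s)$ contains the origin. By Lemma 2.1 it contains a point $w$ such that $z:=u-w$ satisfies $\|z\|\le K(\rho+\tau)$. We have $z=z_0+u_1+u_2$ with $z_0\in Z$, and $C$ is positive definite on $N\cap Z^\perp$. Therefore

$$z^\mathsf{T}Cz=u_1^\mathsf{T}Cu_1+2(z_0+u_1)^\mathsf{T}Cu_2+u_2^\mathsf{T}Cu_2\ge c\rho^2-K\tau(\rho+\tau).$$

The vector $g+2Cw$ is orthogonal to $N$. So (3.3) gives $(g+2Cw)^\mathsf{T}z=(g+2Cw)^\mathsf{T}u_2\ge-K\delta\tau$, and (3.2) yields

$$h_g(u)\ge-K\delta\tau+c\rho^2-K\tau(\rho+\tau).$$

Choose $K_1$ such that the last two terms have a nonnegative sum whenever $\rho\ge K_1\tau$. In that case (a) holds. If $\rho<K_1\tau$, then $\|z\|\le K\tau$ and $h_g(u)\ge-K\delta\tau-K\tau^2$. This gives (a) if $\tau\le\delta$, and (b) otherwise. $\square$

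The next proposition transfers global optimality from one slack vector to another, provided that no active constraint is released.

**Proposition 3.2.** *Let $s,s'\ge0$, and suppose that $s_i=0$ whenever $s'_i=0$. If $h_g\ge0$ on $U(s')$, then there is $\tilde g$ with*

$$\|\tilde g-g\|\le K\|s-s'\|\quad\text{and}\quad h_{\tilde g}\ge0\text{ on }U(s).$$

*Proof.* Take $I=\{i\mid s'_i=0\}$. Near the origin $U(s')$ coincides with $T$. Hence $g\perp N$, and $C$ is positive semidefinite on $N$.

Let $w'\in Z\cap U(s')$ and $0\le\lambda<1$. Since $h_g(\lambda w')=0$, the point $\lambda w'$ minimizes $h_g$ on $U(s')$. Its active index set is exactly $I$, so $(g+2\lambda Cw')^\mathsf{T}e\ge0$ for all $e\in T$. By continuity this also holds for $\lambda=1$. By Lemma 2.1, each point of $Z\cap U(s)$ lies within $K\|s-s'\|$ of $Z\cap U(s')$. Thus (3.3) holds with $\delta=K_0\|s-s'\|$ for a constant $K_0\ge1$.

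Let $u\in U(s)$ satisfy alternative (b) of Proposition 3.1, and choose $w\in Z\cap U(s)$ with $\|u-w\|\le K\tau$. The system

$$Au'\le s',\qquad A_Iu'\ge A_Iu$$

is solved by $u'=0$, and $u'=u$ violates it by at most $\|s-s'\|$. By Lemma 2.1 it has a solution $u'=u-e$ with $\|e\|\le K\delta$. Its second part says that $e\in T$. Using $h_g(u')\ge0$, (3.3) and $\delta<\tau$, we obtain

$$h_g(u)\ge h_g(u)-h_g(u')=(g+2Cw)^\mathsf{T}e+2(u-w)^\mathsf{T}Ce-e^\mathsf{T}Ce\ge-K\delta\tau.$$

So $h_g(u)+K\delta\,\ell^\mathsf{T}u\ge0$ under both alternatives, and we take $\tilde g=g+K\delta\ell$. $\square$

For approximate minimizers we need the exponent

$$\theta=\theta(C):=\begin{cases}1/2&\text{if }C\text{ is semidefinite},\\ 1/3&\text{if }C\text{ is indefinite}.\end{cases}$$

**Proposition 3.3.** *For every $R>0$ there are $M\ge1$, $\varepsilon_0>0$ and $K$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $\sigma:=M\varepsilon^\theta$. Let $\|s\|\le R$, where each $s_i$ is either zero or at least $\sigma$. If $h_g\ge-\varepsilon$ on $U(s)$, then there is $\tilde g$ with*

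$$\|\tilde g-g\|\le K\sigma\quad\text{and}\quad h_{\tilde g}\ge0\text{ on }U(s).$$

*Proof.* In this proof the constants may depend on $R$. We take $M$ large in the semidefinite case and $M=1$ in the indefinite case. For small $\varepsilon_0$ we then have $\sigma\le1$, and $\varepsilon/\sigma^2$ is as small as we wish. In particular, $\varepsilon\le\sigma^2$.

Take $I=\{i\mid s_i=0\}$. Then $T\cap\sigma\mathbb{B}\subset U(s)$, so

$$g^\mathsf{T}e+\sigma e^\mathsf{T}Ce\ge-\varepsilon/\sigma\quad\text{for all unit vectors }e\in T.\tag{3.4}$$

Adding these inequalities for $\pm e\in N$ gives $e^\mathsf{T}Ce\ge-\varepsilon/\sigma^2$. Only finitely many subspaces $N$ occur, so $C$ is positive semidefinite on $N$ once $\varepsilon/\sigma^2$ is small enough.

Let $g_N$ be the projection of $g$ onto $N$, and put $g':=g-g_N$. From (3.4) we also get

$$\|g_N\|\le K\sigma,\qquad |g_N^\mathsf{T}w|=|g^\mathsf{T}w|\le(\varepsilon/\sigma)\|w\|\quad\text{for }w\in Z.\tag{3.5}$$

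It suffices to prove

$$h_{g'}(u)\ge-K\sigma\,\ell^\mathsf{T}u\quad\text{for all }u\in U(s),\tag{3.6}$$

since we can then take $\tilde g=g'+K\sigma\ell$. In each of the two cases below we verify (3.3) for $g'$ with $\delta=K_0\sigma$, where $K_0\ge1$. By Proposition 3.1, it then remains to check (3.6) for points with

$$\tau:=\ell^\mathsf{T}u>\sigma\quad\text{and}\quad\operatorname{dist}(u,Z)\le K\tau.\tag{3.7}$$

*Case 1: $C$ is semidefinite.* Here $Cw=0$ for $w\in Z$, so (3.3) follows from (3.4) and (3.5). Let $u$ satisfy (3.7). The system $u'\in U(s)$, $u-u'\in Z$ is solved by $u$, and the origin violates it by at most $K\tau$. So it has a solution with $\|u'\|\le K\tau$. Then

$$h_{g'}(u)=h_{g'}(u')=h_g(u')-g_N^\mathsf{T}u'\ge-\varepsilon-K\sigma\tau\ge-K\sigma\tau.$$

*Case 2: $C$ is indefinite.* Here $\varepsilon=\sigma^3$. We first deal with unbounded directions. Fix finitely many unit generators of the cone $D:=\{d\in Z\mid Ad\le0\}$.

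For a generator $d$ and a unit vector $e\in T$, the ray $\sigma e+\mathbb{R}_+d$ lies in $U(s)$. On this ray $h_g$ is affine and bounded below, so $g^\mathsf{T}d+2\sigma d^\mathsf{T}Ce\ge0$. By (3.5), $2d^\mathsf{T}Ce\ge-\sigma$. There are finitely many pairs $(I,d)$. For small $\varepsilon_0$ it follows that

$$d^\mathsf{T}Ce\ge0\quad\text{for all }d\in D,\ e\in T.\tag{3.8}$$

Next, every $u\in U(s)$ has a decomposition

$$u=u'+d,\qquad u'\in U(s),\quad d\in D,\quad \|u'\|\le K(1+\operatorname{dist}(u,Z)).\tag{3.9}$$

Indeed, the system $u'\in U(s)$, $u-u'\in D$ is solved by $u$, and the origin violates it by at most $\|s\|+\operatorname{dist}(u,Z)$.

To verify (3.3), let $w\in Z\cap U(s)$. By (3.8) and (3.9) we may assume $\|w\|\le K$. The system

$$w'\in Z,\qquad A_iw'\le s_i-\sigma\quad(i\notin I)$$

is solved by the origin. Hence it has a solution with $\|w'-w\|\le K\sigma$. For a unit vector $e\in T$ we have $w'+\sigma e\in U(s)$, and (3.2) gives

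$$-\sigma^3\le g^\mathsf{T}w'+\sigma(g+2Cw')^\mathsf{T}e+\sigma^2e^\mathsf{T}Ce.$$

Since $g^\mathsf{T}w'\le K\sigma^2$ by (3.5), we obtain $(g+2Cw')^\mathsf{T}e\ge-K\sigma$. Replacing $g$ by $g'$ and $w'$ by $w$ changes the left-hand side by at most $K\sigma$. This proves (3.3).

Finally, let $u$ satisfy (3.7), and decompose it as in (3.9). By (3.8),

$$h_{g'}(u)=h_{g'}(u')+2d^\mathsf{T}Cu'\ge h_{g'}(u')\ge-\sigma^3-|g_N^\mathsf{T}u'|.$$

We have $\operatorname{dist}(u',Z)=\operatorname{dist}(u,Z)$. So (3.5), (3.7) and (3.9) give

$$|g_N^\mathsf{T}u'|\le\sigma^2\|u'\|+K\sigma\operatorname{dist}(u',Z)\le K\sigma^2(1+\tau)+K\sigma\tau\le K\sigma\tau.$$

This proves (3.6). $\square$

We can now prove the two theorems of this section.

**Theorem 3.1.** *Assume (A1), and let $C$ be any symmetric matrix. There is $L\ge0$, depending only on $A$, $B$ and $C$, such that $\Psi^{-1}$ is upper Lipschitz continuous with constant $L$ at every $\bar x\in\mathbb{R}^n$.*

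*Proof.* The projection of each $G_I$ to the $x$-space is a convex polyhedron, and so it is closed. Choose a neighborhood $V$ of $\bar x$ that meets only those projections which contain $\bar x$.

Let $x\in V$ and $(p,q)\in\Psi^{-1}(x)$, and let $I$ be the set of zero components of $s':=s(q,x)$. By the choice of $V$, the system $(\bar q,\bar x)\in G_I$ is solvable for $\bar q$. Lemma 2.1 gives a solution with $\|\bar q-q\|\le K\|x-\bar x\|$.

Apply Proposition 3.2 with $s=s(\bar q,\bar x)$ and $g=p+2Cx$, and put $\bar p:=\tilde g-2C\bar x$. Then $\|\bar p-p\|\le K\|x-\bar x\|$, and $(\bar p,\bar q)\in\Psi^{-1}(\bar x)$ by (3.1). $\square$

The theorem includes constant mappings $F$. So for each fixed $q$, the mapping $x\mapsto\{p\mid x\in\Psi(p,q)\}$ is also upper Lipschitz continuous, with a constant independent of $q$.

**Theorem 3.2.** *Let $C$ be a symmetric matrix, and let $\theta=\theta(C)$.*

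*(a) Assume (A1). For every $R>0$ there are $L,\varepsilon_0>0$ such that*

$$\operatorname{dist}\big((p,q,x),\operatorname{gph}\Psi\big)\le L\varepsilon^{\theta}$$

*whenever $p\in\mathbb{R}^n$, $\|(q,x)\|\le R$, $0<\varepsilon\le\varepsilon_0$, and $x$ is $\varepsilon$-optimal for $(p,q)$.*

*(b) There is a mapping $F$ satisfying (A1) for which (a) fails with every exponent larger than $\theta$. If $C$ is indefinite, $F$ can be taken constant and equal to a parallelogram.*

*Proof.* (a) The constants may now depend on $R$ and $b$. The slack vectors are bounded on $\operatorname{gph}F\cap R\mathbb{B}$. Take $\sigma=M\varepsilon^\theta$ as in Proposition 3.3 for this bound. Let $I=\{i\mid s_i(q,x)<\sigma\}$, and obtain $s'$ from $s(q,x)$ by setting the components in $I$ to zero.

Put $g=p+2Cx$. Since $U(s')\subset U(s(q,x))$, we have $h_g\ge-\varepsilon$ on $U(s')$. Proposition 3.3 gives $\tilde g$ with $\|\tilde g-g\|\le K\sigma$ and $h_{\tilde g}\ge0$ on $U(s')$.

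If $G_J=\emptyset$ for an index set $J$, then $\max_{i\in J}s_i$ has a positive minimum on the compact set $\operatorname{gph}F\cap R\mathbb{B}$. Hence $G_I\ne\emptyset$ for small $\varepsilon_0$. By Lemma 2.1 there is $(\bar q,\bar x)\in G_I$ within $K\sigma$ of $(q,x)$, and then $\|s(\bar q,\bar x)-s'\|\le K\sigma$.

Proposition 3.2 now gives $\bar g$ within $K\sigma$ of $\tilde g$ with $h_{\bar g}\ge0$ on $U(s(\bar q,\bar x))$. The point $(\bar g-2C\bar x,\bar q,\bar x)$ belongs to $\operatorname{gph}\Psi$ and lies within $K\sigma$ of $(p,q,x)$.

(b) Let $C$ be indefinite. Choose $v_1,v_2$ with $v_1^\mathsf{T}Cv_1=0$, $v_1^\mathsf{T}Cv_2=-1$ and $v_2^\mathsf{T}Cv_2=1$, and let $F\equiv[0,1]v_1+[0,1]v_2$. We use coordinates with respect to $v_1,v_2$ and write $p_i$ for $p^\mathsf{T}v_i$. This affects lower bounds on distances only by a constant factor. The problem becomes

$$y_2^2-2y_1y_2+p_1y_1+p_2y_2\to\min\quad\text{subject to}\quad y\in[0,1]^2.$$

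For $0<\tau<1/2$ take $p=(\tau^2,\,2-2\tau)$ and $x=(\tau,0)$. The objective equals

$$y_1(y_2-\tau)^2+(1-y_1)\big(y_2^2+2(1-\tau)y_2\big)\ge0.$$

Its value at $x$ is $\tau^3$, so $x$ is $\tau^3$-optimal.

Suppose that $x'$ is optimal for $p'$ and that each coordinate of $(p',x')$ differs from that of $(p,x)$ by less than $\tau/4$. Then $0<x'_1<1$. The objective is affine in $y_1$, so $(1,x'_2)$ is optimal as well. But $x'_2<1$, and the partial derivative in $y_2$ at that point is

$$2x'_2-2+p'_2<\tau/2-2\tau+\tau/4<0.$$

This is a contradiction. Hence the distance to $\operatorname{gph}\Psi$ is at least $c\tau$.

Now let $C$ be semidefinite. Take a unit vector $v$ and $F(q)=\{\lambda v\mid0\le\lambda\le q\}$. Put $q=2\tau$, $x=\tau v$ and $p=\tau v-2Cx$. By (3.1), $x$ is $(1+\|C\|)\tau^2$-optimal. For small $c$, any $(p',q',x')\in\operatorname{gph}\Psi$ within $c\tau$ of $(p,q,x)$ would have $x'$ in the relative interior of $F(q')$, and hence $(p'+2Cx')^\mathsf{T}v=0$. For small $c$ this is incompatible with $(p+2Cx)^\mathsf{T}v=\tau$. $\square$

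**Remark 3.1.** Theorem 3.2 gives an exact penalty for the value function reformulation of bilevel programs, cf. (Ye and Zhu 1995). Assume (A1), and let $\bar z$ be a local minimizer of a locally Lipschitz function $\Phi$ on $\operatorname{gph}\Psi$. For large $\mu$, the point $\bar z$ is a local minimizer of $\Phi+\mu\operatorname{dist}(\cdot,\operatorname{gph}\Psi)$. After increasing $\mu$, it is therefore a local minimizer of $\Phi+\mu(f-\varphi)^{\theta}$ on $\mathbb{R}^n\times\operatorname{gph}F$.

## 4 Hölder calmness of the inverse for non-convex feasible sets

Except in Example 4.2, the feasible set in this section is a fixed nonempty bounded polyhedral set $X$. We write $\Psi(p)$ and $\varphi(p)$. The function $\varphi$ is Lipschitz on $\mathbb{R}^n$, so $\Psi$ is upper Lipschitz continuous by (Klatte 2025, Thm. 3.3). The behavior of $\Psi^{-1}$ is governed by the integer

$$\kappa=\kappa(C):=\begin{cases}0&\text{if }n\le2\text{ or }C\text{ is negative semidefinite},\\ \min\{\dim\ker C,\ n-2\}&\text{if }n\ge3\text{ and }C\ne0\text{ is positive semidefinite},\\ n-2&\text{if }n\ge3\text{ and }C\text{ is indefinite}.\end{cases}$$

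We begin with an error bound in the parameter space. Its proof follows the scheme of facial reduction (Borwein and Wolkowicz 1981) and loses one square root per step, as in the degree of singularity of (Wang and Pang 1994). Repeated squaring, which we use for the lower bound, is also familiar from that theory. What is specific to (1.1) is that all pieces share one matrix $C$, and this matrix determines the largest possible number of steps.

**Proposition 4.1.** *Let $\bar x\in\Psi(\bar p)$. There is $K$ such that*

$$\operatorname{dist}(p,\Psi^{-1}(\bar x))\le K\big(f(\bar x,p)-\varphi(p)\big)^{2^{-\kappa-1}}\quad\text{for all }p\text{ near }\bar p.$$

*Proof.* The constants may depend on $X$, $C$, $\bar p$ and $\bar x$. Replacing $X$ by $X-\bar x$ and $p$ by $p+2C\bar x$, we assume $\bar x=0$. Put $f:=f(\cdot,\bar p)$, so that $f\ge0$ on $X$.

Write $X$ as a finite union of polytopes. Let $X_1,\dots,X_l$ be those nonempty faces of these polytopes on whose affine hull $f$ is convex. Every minimizer of $f(\cdot,p)$ on $X$ lies in the relative interior of some face. By the second-order necessary condition, that face is one of the $X_j$. Hence

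$$\varphi=\min_j\varphi_j,\qquad \varphi_j(p):=\min_{y\in X_j}f(y,p).$$

Each $\varphi_j$ is concave and Lipschitz.

Let $S_j:=\{y\in X_j\mid f(y)=0\}$ and $S:=\bigcup_jS_j$. For $a\in S_j$ and $y\in X_j$,

$$f(y)=\nabla f(a)^\mathsf{T}(y-a)+(y-a)^\mathsf{T}C(y-a),\tag{4.1}$$

and both terms are nonnegative. The quadratic form is positive semidefinite on the direction space of $X_j$. By (4.1), differences of points of $S_j$ lie in the kernel of this restricted form. So neither term in (4.1) depends on the choice of $a\in S_j$. Moreover, a nonempty $S_j$ is a polytope contained in the polytope

$$Y_j:=\{y\in X_j\mid\nabla f(a)^\mathsf{T}(y-a)=0\}.$$

Starting from $Q_0:=\operatorname{cone}S$, define

$$W_k:=Q_k\cap(-Q_k),\qquad J_k:=\{j\mid S_j\cap W_k\ne\emptyset\},\qquad Q_{k+1}:=\operatorname{cone}\Big(S\cup\bigcup_{j\in J_k}Y_j\Big).$$

These sequences are increasing, and the cones $Q_k$ are polyhedral. Let $\nu\ge1$ be the least index with $Q_{\nu+1}=Q_\nu$.

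*Step 1: $\nu\le\kappa+1$.* If $C$ is negative semidefinite, the last term in (4.1) vanishes. Then $Y_j=S_j$, and $\nu=1$.

Now suppose $\nu\ge2$. For $1\le k\le\nu-1$ we have $J_k\ne J_{k-1}$, so there is $a_k\in(S\cap W_k)\setminus W_{k-1}$. These $\nu-1$ vectors are linearly independent.

We claim that $\dim W_1\ge2$. Otherwise $W_1=\mathbb{R}a_1$ and $W_0=\{0\}$. Write $-a_1$ as a positive combination of points of $S\cup\bigcup_{j\in J_0}Y_j$. All these points lie in $W_1$, so one of them, say $y$, is a negative multiple of $a_1$. Since $a_1\notin W_0$, we have $y\notin S$. Thus $y\in Y_j$ for an index $j$ with $0\in S_j$, which gives $\bar p^\mathsf{T}y=0$. Together with $f(a_1)=0$, this shows that $f$ vanishes on $\mathbb{R}a_1$. So $y\in S_j$, a contradiction.

It follows that $\dim W_{\nu-1}\ge\nu$. Also $W_{\nu-1}\ne\mathbb{R}^n$, because $Q_{\nu-1}\ne Q_\nu$. Hence $n\ge3$ and $\nu-1\le n-2$.

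Let $C$ be positive semidefinite in addition. We show by induction that $\bar p^\mathsf{T}y\le0$ on $Q_k$. On $S$ we have $\bar p^\mathsf{T}y=-y^\mathsf{T}Cy\le0$. If the claim holds for $Q_k$, then $\bar p\perp W_k$. Each $a\in S\cap W_k$ then satisfies $a^\mathsf{T}Ca=0$, so $Ca=0$ and $\nabla f(a)=\bar p$. Hence $\bar p\perp Y_j$ for $j\in J_k$, and the claim holds for $Q_{k+1}$. In particular, all $a_k$ lie in $\ker C$, and $\nu-1\le\dim\ker C$.

*Step 2: approximation by dual vectors.* Let $p=\bar p+v$ with $v$ small, and put $\varepsilon:=-\varphi(p)$. If $\varepsilon=0$, then $p\in\Psi^{-1}(0)$. So assume $0<\varepsilon\le1$. We have $f(y)+v^\mathsf{T}y\ge-\varepsilon$ on $X$, and we claim that

$$\operatorname{dist}(v,Q_k^*)\le K\varepsilon^{2^{-k}}\quad\text{for }0\le k\le\nu.\tag{4.2}$$

At the vertices $y$ of the sets $S_j$ we have $v^\mathsf{T}y\ge-\varepsilon$. So Lemma 2.1 gives the case $k=0$.

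Assume (4.2) for $k$, and put $\eta:=\varepsilon^{2^{-k}}$. For $j\in J_k$ fix $a\in S_j\cap W_k$. Since $Q_k^*\perp W_k$, we have $|v^\mathsf{T}a|\le K\eta$. For a vertex $y$ of $Y_j$, evaluation at $a+\sqrt\eta\,(y-a)$ with the help of (4.1) gives

$$-\varepsilon\le K\eta+\sqrt\eta\,v^\mathsf{T}y.$$

So $v^\mathsf{T}y\ge-K\sqrt\eta$. These vertices and those of the sets $S_j$ generate $Q_{k+1}$, and Lemma 2.1 gives (4.2) for $k+1$.

*Step 3: restoring optimality.* Let $j\in J_\nu$, so that $Y_j\subset Q_\nu$. By (4.1) and Lemma 2.1, $f(y)\ge c\operatorname{dist}(y,Y_j)$ on $X_j$. For $v'\in Q_\nu^*$ we have $v'^\mathsf{T}y\ge-\|v'\|\operatorname{dist}(y,Y_j)$. Hence there is $\rho>0$ such that

$$\varphi_j(\bar p+v')\ge0\quad\text{for all }j\in J_\nu\text{ and }v'\in Q_\nu^*\cap\rho\mathbb{B}.\tag{4.3}$$

Choose $v^0$ in the relative interior of $Q_\nu^*$. The corresponding linear form is positive on $Q_\nu\setminus W_\nu$. For $j\notin J_\nu$ it is therefore positive on an open neighborhood of $S_j$, and $f$ is bounded away from zero on the rest of $X_j$. After scaling $v^0$ down, we thus have $\|v^0\|\le\rho$ and

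$$\varphi_j(\bar p+v^0)\ge\mu>0\quad\text{for all }j\notin J_\nu.$$

Let $\|v\|\le\rho$, and let $v'$ be the projection of $v$ onto $Q_\nu^*$. Then $\|v'\|\le\rho$. By (4.2), $\varphi_j(\bar p+v')\ge-\zeta$ for all $j$, where $\zeta:=K\varepsilon^{2^{-\nu}}$. Put

$$v'':=\frac{\mu v'+\zeta v^0}{\mu+\zeta}\in Q_\nu^*\cap\rho\mathbb{B}.$$

We have $\varphi_j(\bar p+v'')\ge0$ for every $j$. This follows from (4.3) if $j\in J_\nu$, and from concavity otherwise. Hence $\bar p+v''\in\Psi^{-1}(0)$. Finally, $\|v-v''\|\le K\varepsilon^{2^{-\nu}}\le K\varepsilon^{2^{-\kappa-1}}$ by Step 1. $\square$

When the competing minimizer is close to $\bar x$, one square root is regained. The resulting order is exact.

**Theorem 4.1.** *Let $C\in\mathbb{R}^{n\times n}$ be symmetric, and let $\kappa=\kappa(C)$.*

*(a) For every fixed bounded polyhedral feasible set $X$, the mapping $\Psi^{-1}$ is calm of order $2^{-\kappa}$ at each point of its graph.*

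*(b) If $C$ is not negative semidefinite, there are a union $X$ of at most $n$ line segments and a point of $\operatorname{gph}\Psi^{-1}$ at which $\Psi^{-1}$ is not calm of any order larger than $2^{-\kappa}$.*

*In particular, $\Psi^{-1}$ is calm of order one throughout its graph for all bounded polyhedral $X$ if and only if $n\le2$, or $C$ is positive definite, or $C$ is negative semidefinite.*

*Proof.* (a) Again let $\bar x=0$. Near the origin $X$ coincides with a cone. So if $x\in\Psi(p)$ is small, then $\lambda x\in X$ for $0\le\lambda\le2$. Stationarity at $\lambda=1$ gives $2x^\mathsf{T}Cx+p^\mathsf{T}x=0$. Therefore

$$f(0,p)-\varphi(p)=x^\mathsf{T}Cx\le\|C\|\,\|x\|^2,$$

and Proposition 4.1 applies.

(b) If $\kappa=0$, take $X=[-1,1]d$ with $d^\mathsf{T}Cd>0$. Then $\Psi^{-1}(0)=d^\perp$. For small $\tau>0$, the minimizer for $p=\tau d$ has norm proportional to $\tau$. This excludes orders above one.

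Let $\kappa\ge1$. We construct $\bar p$, linearly independent vectors $a_0,\dots,a_{\kappa+1}$, and vectors $d_0,\dots,d_\kappa$ with the following properties, where $f:=f(\cdot,\bar p)$ and $V_k:=\operatorname{span}\{a_0,\dots,a_k\}$:

- (i) $a_0^\mathsf{T}Ca_0>0$ and $\bar p\perp V_1$;
- (ii) $d_k\in V_{k+1}\setminus V_k$ and $d_k^\mathsf{T}Cd_k>0$ for $0\le k\le\kappa$;
- (iii) $f(a_k)=0$ and $\nabla f(a_k)^\mathsf{T}d_k=0$ for $1\le k\le\kappa$.

*Positive semidefinite $C$.* Take $\bar p=0$, any $a_0$ with $a_0^\mathsf{T}Ca_0>0$, and linearly independent $a_1,\dots,a_\kappa\in\ker C$. Since $\dim V_\kappa<n$, there is $a_{\kappa+1}\notin V_\kappa\cup\ker C$. Put $d_k=a_0+a_{k+1}$ for $k<\kappa$, and $d_\kappa=a_{\kappa+1}$. Then (i)–(iii) hold.

*Indefinite $C$.* After a linear change of coordinates,

$$x^\mathsf{T}Cx=x_1x_2+\sum_{i\ge3}\gamma_ix_i^2,\qquad\gamma_i\in\{-1,0,1\}.$$

Let $e_1,\dots,e_n$ be the coordinate vectors. Put $\beta_1=0$ and $\beta_k=1+\gamma_{k+1}\ge0$ for $2\le k\le n-1$. Take

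$$\begin{aligned}&\bar p=-(e_3+\dots+e_n),\qquad a_0=e_1+e_2,\qquad a_1=e_1,\qquad d_0=2e_1+e_2,\\ &a_k=e_1-\beta_ke_2-e_{k+1}\qquad(2\le k\le n-1),\\ &d_k=2e_1+(1+2\beta_k)e_2+e_{k+2}\qquad(1\le k\le n-2).\end{aligned}$$

Then $V_k=\operatorname{span}\{e_1,\dots,e_{k+1}\}$ for $k\ge1$. We have $f(a_1)=0$, and $f(a_k)=-\beta_k+\gamma_{k+1}+1=0$ for $k\ge2$. For $1\le k\le n-2$,

$$\nabla f(a_k)^\mathsf{T}d_k=-2\beta_k+(1+2\beta_k)-1=0,\qquad d_k^\mathsf{T}Cd_k=2+4\beta_k+\gamma_{k+2}>0.$$

So (i)–(iii) hold here too.

In both cases, let $X$ be the following union of $\kappa+2\le n$ segments:

$$X:=[-1,1]a_0\ \cup\ [-1,1]d_0\ \cup\ \bigcup_{k=1}^{\kappa}\big(a_k+[-1,1]d_k\big).\tag{4.4}$$

On each of these segments, with midpoint $a$ and direction $d$,

$$f(a+\lambda d,\bar p+v)=v^\mathsf{T}a+\lambda v^\mathsf{T}d+\lambda^2d^\mathsf{T}Cd.\tag{4.5}$$

In particular, $0\in\Psi(\bar p)$.

Suppose that $0\in\Psi(\bar p+v)$. The first two segments force $v\perp V_1$. If $v\perp V_k$ with $1\le k\le\kappa$, then the segment through $a_k$ forces $v\perp d_k$, and so $v\perp V_{k+1}$. Consequently,

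$$\Psi^{-1}(0)\subset\bar p+V_{\kappa+1}^\perp.\tag{4.6}$$

For a large constant $M$ and small $\tau>0$, define $v_\tau\in V_{\kappa+1}$ by $v_\tau^\mathsf{T}a_k=t_k$, where

$$t_0=0,\qquad t_{\kappa+1}=\tau,\qquad t_k=Mt_{k+1}^2\quad(1\le k\le\kappa).$$

For small $\tau$ we have $0<t_1\le\dots\le t_{\kappa+1}$, and $v_\tau\to0$ as $\tau\downarrow0$. By (ii), $|v_\tau^\mathsf{T}d_k|\le Kt_{k+1}$ with $K$ independent of $M$. On the segment through $a_k$, $1\le k\le\kappa$, the values (4.5) are therefore at least

$$t_{k+1}^2\Big(M-\frac{K^2}{4d_k^\mathsf{T}Cd_k}\Big).$$

We fix $M$ so that these numbers are positive.

On $[-1,1]a_0$ the values are nonnegative. Moreover, $v_\tau^\mathsf{T}d_0$ is a fixed nonzero multiple of $t_1$, so the minimum on $[-1,1]d_0$ is negative. Hence, for small $\tau$,

$$\Psi(\bar p+v_\tau)=\{x_\tau\},\qquad x_\tau=-\frac{v_\tau^\mathsf{T}d_0}{2d_0^\mathsf{T}Cd_0}\,d_0,\qquad\|x_\tau\|=O\big(\tau^{2^\kappa}\big).$$

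On the other hand, (4.6) gives $\operatorname{dist}(\bar p+v_\tau,\Psi^{-1}(0))\ge\tau/\|a_{\kappa+1}\|$. This excludes every order larger than $2^{-\kappa}$ at $(0,\bar p)$. $\square$

We close with two examples. The first shows that Theorem 3.2 also loses its dimension-free exponent when convexity is dropped.

**Example 4.1.** Let $C$ be indefinite and $n\ge3$. In (4.4), replace the two segments through the origin by the five points $0,\pm e_1,\pm e_2$. The function $f$ vanishes at these points, so $0\in\Psi(\bar p+v)$ still forces $v\perp V_1$. Thus (4.6) remains valid.

For $p=\bar p+v_\tau$, the origin is $\varepsilon$-optimal with $\varepsilon=t_1=O(\tau^{2^{n-2}})$. The origin is now an isolated point of $X$, so (4.6) gives $\operatorname{dist}((p,0),\operatorname{gph}\Psi)\ge c\tau$ for small $\tau$. The estimate of Theorem 3.2(a) therefore fails for every exponent larger than $2^{2-n}$. $\square$

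The second example explains why the feasible set is fixed in Theorem 4.1. If a non-convex feasible set moves, no positive order can be guaranteed in terms of $C$ and $n$ alone.

**Example 4.2.** Let $n=3$, $C=0$ and $m\ge2$, and put

$$F(q):=\{(\lambda q_i,\lambda q_{i+1},q_m)\mid\lambda\in\{-1,0,1\},\ 1\le i<m\}.$$

The graph of $F$ is a finite union of subspaces, and $\varphi$ is continuous. So (Klatte 2025, Thm. 3.3) applies.

The point $(0,0,q_m)$ is optimal exactly when $p_1q_i+p_2q_{i+1}=0$ for all $i<m$. If $p_2\ne0$, this implies $q_m=(-p_1/p_2)^{m-1}q_1$. Hence every $(p,q)\in\Psi^{-1}(0)$ satisfies $p_1p_2q_1=0$.

For $0<\tau<1$ take $p=(\tau,-1,0)$ and $q=(\tau,\tau^2,\dots,\tau^m)$. Then

$$(0,0,\tau^m)\in\Psi(p,q)\qquad\text{and}\qquad\operatorname{dist}\big((p,q),\Psi^{-1}(0)\big)\ge\tau.$$

So $\Psi^{-1}$ is not calm of any order larger than $1/m$ at $\bar x=0$, $\bar p=(0,-1,0)$, $\bar q=0$. $\square$
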